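# Local Linear Convergence of Douglas-Rachford for Random Linear Programs: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faust and Fawzi showed that, on a random linear program with $n$ variables and $m$ constraints, the local linear rate $r$ of Douglas-Rachford splitting has $1-r^2$ of order $1/(m(n-m))$. Their proof goes through Friedrichs angles and hypergeometric functions of matrix argument. We give a short proof of their theorem, with the same hypotheses and constants, which needs neither. We read the rate off the optimal simplex tableau and compute its distribution exactly by a Gaussian integration. One tail bound is immediate from the resulting formula, and the other follows from Jensen's inequality.

## 1. Introduction

Let $1\le m<n$, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $\bar x,c\in\mathbb R^n$. These data define the *linear program* (LP)

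$$\text{minimise}\quad\langle c,x\rangle\quad\text{s.t.}\quad Ax=A\bar x,\quad x\ge0, \tag{1}$$

and its *dual*

$$\text{maximise}\quad\langle A\bar x,y\rangle\quad\text{s.t.}\quad s:=c-A^\top y\ge0. \tag{2}$$

Douglas-Rachford splitting, or DRS (Lions & Mercier, 1979), solves both programs at once. It is listed in Algorithm 1, where $P$ is the orthogonal projection onto $L=\ker A$, $Q=I-P$, and $z_\pm=\max(\pm z,0)$ coordinatewise.

> **Algorithm 1** Douglas-Rachford for (1) and (2)
>
> **Input:** $z^0\in\mathbb R^n$
>
> **for** $k=0,1,2,\dots$
>
> $\qquad s^k\leftarrow (z^k)_-$
>
> $\qquad x^k\leftarrow P(z^k+2s^k-c)+Q\bar x$
>
> $\qquad z^{k+1}\leftarrow x^k-s^k$

This is the iteration analysed by Faust & Fawzi (2022). The term $-Pc$ is missing from their printed Algorithm 1, but appears in their Algorithm 2, to which their proofs refer.

On a solvable LP the iterates eventually converge linearly, often at a rate very close to 1. Faust and Fawzi determined how close it is for random data.

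### 1.1. Contributions

We give a simpler proof of their main result.

**Theorem 1.1** (Faust & Fawzi, 2022)**.** *Let $A,\bar x,c$ be independent, where $A$ has i.i.d. $\mathcal N(0,1)$ entries and $\bar x,c$ are spherically symmetric and almost surely nonzero. Denote by $E$ the event that (1) has exactly one optimal solution $x^*$ and (2) has exactly one optimal solution $(s^*,y^*)$. On $E$, put $z^*=x^*-s^*$.*

*Every instance in $E$ has a rate $r=r(A,c,\bar x)<1$ with the following property: for each $z^0$ there is $K\in\mathbb N$ such that*

$$\|z^k-z^*\|\le r^{k-K}\|z^K-z^*\|\le r^{k-K}\|z^0-z^*\|\qquad(k\ge K). \tag{3}$$

*Moreover, for all $\delta\in(0,\frac12)$,*

$$\mathbb P\left(\frac{\delta^2}{m(n-m)}\le1-r^2\le\frac{2\log(1/\delta)}{m(n-m)}\;\middle|\;E\right)\ge1-2\delta. \tag{4}$$

We obtain (4) from the exact formula

$$\mathbb P(1-r^2>\epsilon^2\mid E)=(1-\epsilon^2)^{m(n-m)/2}\;\mathbb E\,e^{-\epsilon Z}\qquad(0<\epsilon<1), \tag{5}$$

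where $Z$ is the product of the lengths of two independent standard Gaussian vectors, one in $\mathbb R^m$ and one in $\mathbb R^{n-m}$.

This formula is the main saving. The original proof imports the law of the largest principal angle between random subspaces from (Absil et al., 2006). It then estimates that law using zonal polynomial expansions, a matrix version of Gauss's summation formula, and Gautschi's inequality. We derive (5) directly from the Wishart density, without any eigenvalue density or normalising constant.

The deterministic part is also shorter. The tableau describes both $L$ and $L^\perp$, so Cauchy-Schwarz replaces the duality theorem for Friedrichs angles and the diagonalisation of the linearised iteration.

Apart from basic linear algebra and probability, we use two textbook results: the optimality conditions for LPs (Fact 2.1) and the Wishart density (Fact 3.2).

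### 1.2. Related work

Local linear convergence of DRS for LPs is due to Boley (2013). The rate is described by angles between subspaces in (Bauschke et al., 2014; Liang et al., 2017). Our formula for it is a case of the known expressions for tangents of principal angles (Zhu & Knyazev, 2013). The optimal basis also plays a central role in the analysis of restarted PDHG in (Xiong, 2024). To remove the conditioning on $E$ we use the sign-flipping argument of Faust & Fawzi (2022), written in coordinates. Sign symmetry for random LPs goes back at least to (Adler & Berenguer, 1981).

The distribution in (5) is known in other forms. Dumitriu (2012) reduced its matrix hypergeometric density to scalar hypergeometric functions and found its limit. Wang & Townsend (2026) extended the approach of Absil et al. to Gaussian sketches of general matrices.

Closest to our calculation is the recent preprint (arXiv:2612.20596, 2026). Its Theorem 2.1 gives the identity in our Lemma 3.3, phrased for the least eigenvalue of a square correlated Wishart matrix, and its proof also uses a Gaussian vector and the Cauchy law. We claim no novelty for that lemma, and prove it in full. The translation of the Wishart density behind it is classical; see (Muirhead, 1982, Section 9.7) and compare (Wirtz & Guhr, 2013). Testing an inverse against a Gaussian vector is familiar from (Sankar et al., 2006). What we add is the observation that the identity keeps its form when averaged over a Gaussian matrix, which gives (5) and then both bounds in (4).

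### 1.3. Organisation

Section 2 expresses the rate in terms of the optimal tableau. Section 3 finds its distribution and completes the proof of Theorem 1.1. Section 4, which that proof does not need, checks that our $r$ is best possible and equals the rate of Faust and Fawzi. Two routine verifications are in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

### 2.1. Linear Programming

**Fact 2.1** (Goldman & Tucker, 1956)**.** Feasible points $x$ of (1) and $(s,y)$ of (2) are both optimal if and only if $\langle x,s\rangle=0$. If both programs are feasible, some optimal pair has $x+s>0$ in every coordinate.

Let $B\subset\{1,\dots,n\}$ have $m$ elements and let $N$ be its complement. Subscripts $B$ and $N$ select coordinates or columns. When $A_B$ is invertible, define the *tableau* $X$, and the vector $q\in\mathbb R^n$ of basic values and reduced costs, by

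$$X=A_B^{-1}A_N,\qquad q_B=\bar x_B+X\bar x_N,\qquad q_N=c_N-X^\top c_B. \tag{6}$$

Since $L=\ker A$ and $L^\perp=\operatorname{Im}A^\top$, we have

$$L=\{u:u_B=-Xu_N\},\qquad L^\perp=\{w:w_N=X^\top w_B\}. \tag{7}$$

Let $E_B$ be the set of instances for which $A_B$ is invertible and $q>0$. The next statement is the usual optimality test of the simplex method.

**Proposition 2.2.** *$E$ is the disjoint union of the sets $E_B$. On $E_B$, the supports of $x^*$ and $s^*$ are $B$ and $N$ respectively.*

*Proof.* See Appendix A. □

### 2.2. Local Linear Convergence

**Theorem 2.3.** *For every instance in $E_B$, (3) holds with*

$$r=\frac{\|X\|}{\sqrt{1+\|X\|^2}}. \tag{8}$$

*Proof.* Algorithm 1 iterates the continuous map

$$T(z)=z+P(z_--c)+Q(\bar x-z_+).$$

The last two terms are orthogonal, so $T(z)=z$ exactly when $z_+$ is primal feasible and $z_-$ is a feasible dual slack. As $\langle z_+,z_-\rangle=0$, Fact 2.1 shows that $z^*$ is the only fixed point.

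Given $z$, put $a=z_+-x^*$ and $b=z_--s^*$. Using $Pc=Ps^*$ and $Q\bar x=Qx^*$, we get

$$z-z^*=a-b,\qquad T(z)-z=Pb-Qa,\qquad T(z)-z^*=Pa-Qb. \tag{9}$$

Also $\langle a,b\rangle=-\langle z_+,s^*\rangle-\langle x^*,z_-\rangle\le0$. This gives the familiar firm nonexpansiveness inequality

$$\|T(z)-z^*\|^2+\|T(z)-z\|^2=\|a\|^2+\|b\|^2\le\|z-z^*\|^2. \tag{10}$$

Hence $\|z^k-z^*\|$ is nonincreasing and $T(z^k)-z^k\to0$. Every cluster point of the bounded sequence $(z^k)$ is therefore fixed by $T$, so $z^k\to z^*$. No coordinate of $z^*$ vanishes, so $z^k$ has the signs of $z^*$ from some index $K$ onward.

Let $z=z^k$ with $k\ge K$. Then $a$ is supported on $B$ and $b$ on $N$. By (7), the vector $u=Pa$ satisfies $\|u_B\|\le\|X\|\|u_N\|$, that is, $\|u_B\|\le r\|u\|$. Thus

$$\|u\|^2=\langle u,a\rangle\le\|u_B\|\|a\|\le r\|u\|\|a\|,$$

and $\|Pa\|\le r\|a\|$. The same argument with the second half of (7) gives $\|Qb\|\le r\|b\|$. By (9) and (10),

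$$\|T(z)-z^*\|^2\le r^2(\|a\|^2+\|b\|^2)\le r^2\|z-z^*\|^2.$$

Together with the monotonicity of $\|z^k-z^*\|$, this proves (3). □

## 3. Probabilistic Analysis

The data are now random, as in Theorem 1.1. Write $p=n-m$ and $d=mp$. Let $G\in\mathbb R^{m\times m}$, $H\in\mathbb R^{m\times p}$ and $v\in\mathbb R^p$ be independent and standard Gaussian. We first show that the optimal basis may be replaced by a fixed one.

**Proposition 3.1.** *We have $\mathbb P(E)=2^{-n}\binom nm$. Conditional on $E$, the norm of the optimal tableau has the law of $\|G^{-1}H\|$.*

*Proof.* Fix $B$. Almost surely $A_B$ is invertible, and $X$ has the law of $G^{-1}H$. Given $A$, each coordinate of $q$ is a nonzero linear form in $\bar x$ or in $c$, so it is almost surely nonzero.

For a diagonal matrix $D$ with diagonal entries $\pm1$, the substitution $(A,\bar x,c)\mapsto(AD,D\bar x,Dc)$ preserves the law of the data. By (6), it changes only the signs of rows and columns of $X$, and it sends $q$ to $Dq$. The sign pattern of $q$ is therefore uniform on $\{\pm1\}^n$ and independent of $\|X\|$. In particular,

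$$\mathbb P(E_B\cap\{\|X\|\le t\})=2^{-n}\,\mathbb P(\|G^{-1}H\|\le t)\qquad(0\le t\le\infty).$$

Sum over $B$ and apply Proposition 2.2. □

### 3.1. The norm of a random tableau

**Fact 3.2** (Wishart density; Muirhead, 1982, Theorem 3.2.1)**.** On the cone of positive definite matrices, $W=GG^\top$ has a Lebesgue density $f(W)$ proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$.

We begin with a fixed matrix in place of $H$ (see Section 1.2 for attribution).

**Lemma 3.3.** *For every $M\in\mathbb R^{m\times p}$,*

$$\mathbb P(\|G^{-1}M\|<1)=e^{-\|M\|_F^2/2}\;\mathbb E\,e^{-\|Mv\|}.$$

*Proof.* Put $S=MM^\top$ and $Y=G^{-1}M$. Since $W-S=G(I-YY^\top)G^\top$, the event $\|Y\|<1$ is the event $W-S\succ0$. Its probability is

$$\int_{V\succ0}f(V+S)\,\mathrm dV=\mathbb E\,\frac{f(W+S)}{f(W)}=e^{-\|M\|_F^2/2}\;\mathbb E\det(I+YY^\top)^{-1/2}. \tag{11}$$

For fixed $Y$, a Gaussian integral gives

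$$\det(I+YY^\top)^{-1/2}=\det(I+Y^\top Y)^{-1/2}=\mathbb E_v\,e^{-\|G^{-1}Mv\|^2/2}.$$

We now fix $v$ and integrate over $G$ first. By rotation invariance, $\|G^{-1}Mv\|$ has the law of $\|Mv\|\,\|G^{-1}e_1\|$. The vector $G^{-1}e_1$ is orthogonal to rows $2,\dots,m$ of $G$ and has inner product 1 with the first row. So $1/\|G^{-1}e_1\|$ is the distance from the first row to the span of the others, and has the law of $|g|$ with $g\sim\mathcal N(0,1)$.

If $h$ is an independent copy of $g$, then $h/g$ is standard Cauchy, with characteristic function $e^{-|t|}$. Therefore

$$\mathbb E_G\,e^{-\|G^{-1}Mv\|^2/2}=\mathbb E_g\,e^{-\|Mv\|^2/(2g^2)}=\mathbb E_{g,h}\,e^{i\|Mv\|h/g}=e^{-\|Mv\|}.$$

Average over $v$ and substitute in (11). □

When $M$ is itself Gaussian, the factor $e^{-\|M\|_F^2/2}$ just changes its variance.

**Proposition 3.4.** *The rate $r$ defined by (8) satisfies (5).*

*Proof.* Put $\tau=\epsilon/\sqrt{1-\epsilon^2}$. By (8), $1-r^2>\epsilon^2$ if and only if $\tau\|X\|<1$. Proposition 3.1 and Lemma 3.3, with $M=\tau H$, give

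$$\mathbb P(1-r^2>\epsilon^2\mid E)=\mathbb E\left[e^{-\|\tau H\|_F^2/2}\,e^{-\|\tau Hv\|}\right].$$

Since $1+\tau^{-2}=\epsilon^{-2}$, the density of $\tau H$ at $M$, multiplied by $e^{-\|M\|_F^2/2}$, equals $(\epsilon/\tau)^d$ times the density of $\epsilon H$ at $M$. The right-hand side is thus

$$(\epsilon/\tau)^d\;\mathbb E\,e^{-\|\epsilon Hv\|}=(1-\epsilon^2)^{d/2}\;\mathbb E\,e^{-\epsilon\|Hv\|}.$$

Finally, $Hv/\|v\|$ is standard Gaussian in $\mathbb R^m$ and independent of $v$, so $\|Hv\|$ has the law of $Z$. □

### 3.2. Proof of Theorem 1.1

Proposition 2.2 and Theorem 2.3 give (3) on all of $E$. It remains to deduce (4) from (5).

As $Z\ge0$, (5) gives $\mathbb P(1-r^2>\epsilon^2\mid E)\le e^{-d\epsilon^2/2}$. This also holds for $\epsilon\ge1$, when the event is empty. Hence

$$\mathbb P\left(1-r^2>\frac{2\log(1/\delta)}{d}\;\middle|\;E\right)\le\delta. \tag{12}$$

Next take $\epsilon=\delta/\sqrt d$. Bernoulli's inequality gives $(1-\epsilon^2)^d\ge1-\delta^2$. Since $\mathbb EZ\le(\mathbb EZ^2)^{1/2}=\sqrt d$, Jensen's inequality gives $\mathbb Ee^{-\epsilon Z}\ge e^{-\delta}$. Hence

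$$\mathbb P\left(1-r^2>\frac{\delta^2}{d}\;\middle|\;E\right)\ge\sqrt{1-\delta^2}\;e^{-\delta}\ge1-\delta, \tag{13}$$

where the last step is the inequality $\frac12\log\frac{1+\delta}{1-\delta}=\delta+\frac{\delta^3}{3}+\dots\ge\delta$. Subtracting (12) from (13) proves (4). □

## 4. Geometric Interpretation

The upper bound on $1-r^2$ in (4) expresses slow convergence only if $r$ cannot be replaced by a smaller number. The next result confirms this. It also identifies $r$ with the rate used by Faust and Fawzi, namely the cosine of the minimal angle between $L$ and the coordinate subspace of $B$.

**Proposition 4.1.** *On $E_B$, the number $r$ in (8) is the maximum of $\|Pa\|$ over unit vectors $a$ supported on $B$. Moreover, there is $z^0\ne z^*$ with $\|z^k-z^*\|=r^k\|z^0-z^*\|$ for all $k\ge1$.*

*Proof.* See Appendix A. □

*Remark 4.2.* If $m$ and $n-m$ both tend to infinity, then $Z/\sqrt d\to1$ in probability. For each $t>0$, (5) then gives

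$$\mathbb P\big(d(1-r^2)>t^2\mid E\big)\to e^{-t-t^2/2},$$

in agreement with (Dumitriu, 2012). Taking $\delta$ small shows that neither the constant 2 in the threshold of (12) nor the constant 1 in the threshold of (13) can be improved uniformly in $m$, $n$ and $\delta$.

## 5. Further Work

The proof of Proposition 3.1 works whenever the entries of $A$ are i.i.d. with a symmetric density, with $G$ and $H$ drawn from that same density. For such models the problem reduces to estimating $\|G^{-1}H\|$, but Lemma 3.3 is no longer available. Another question is the distribution of the index $K$, about which the present argument says nothing.

## References

Absil, P.-A., Edelman, A., and Koev, P. On the largest principal angle between random subspaces. *Linear Algebra and its Applications*, 414(1):288–294, 2006.

Adler, I. and Berenguer, S. E. Random linear programs. Technical report, Operations Research Center, University of California, Berkeley, 1981.

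arXiv:2612.20596. Conditional Monte Carlo for the lower tail of real Wishart minima. Preprint, December 2026.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185:63–79, 2014.

Boley, D. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23:2183–2207, 2013.

Dumitriu, I. Smallest eigenvalue distributions for two classes of β-Jacobi ensembles. *Journal of Mathematical Physics*, 53, 2012. arXiv:1009.4677.

Faust, O. and Fawzi, H. Local linear convergence of Douglas-Rachford for linear programming: a probabilistic analysis. In *Proceedings of the 39th International Conference on Machine Learning*, PMLR 162:6358–6372, 2022.

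Goldman, A. J. and Tucker, A. W. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

Liang, J., Fadili, J., and Peyré, G. Local convergence properties of Douglas-Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172, 2017.

Lions, P. L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.

Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Sankar, A., Spielman, D. A., and Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2):446–476, 2006.

Wang, C. and Townsend, A. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

Wirtz, T. and Guhr, T. Distribution of the smallest eigenvalue in the correlated Wishart model. arXiv:1306.4790, 2013.

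Xiong, Z. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043, 2024.

Zhu, P. and Knyazev, A. V. Angles between subspaces and their tangents. *Journal of Numerical Mathematics*, 21, 2013. arXiv:1209.0523.

## A. Proofs

*Proposition 2.2.* Suppose $A_B$ is invertible. Then $x=(q_B,0)$ is the only solution of $Ax=A\bar x$ vanishing on $N$, and $s=(0,q_N)$ is the only vector of the form $c-A^\top y$ vanishing on $B$.

If $q>0$, this pair is optimal by Fact 2.1. Any optimal primal point is orthogonal to $s$, so it vanishes on $N$ and equals $x$. Likewise $s$ is the only optimal slack, and it determines $y$. Thus $E_B\subseteq E$, with the stated supports. In particular, the sets $E_B$ are disjoint.

Conversely, take an instance in $E$. Let $B$ be the support of $x^*$ and $N$ its complement. By Fact 2.1, $s^*$ has support $N$. If $A_B\xi=0$, then for small $t$ the point $x^*+t(\xi,0)$ is feasible and orthogonal to $s^*$, hence optimal. Similarly, if $A_B^\top y=0$, then $y^*+ty$ is optimal for small $t$. Uniqueness forces $\xi=0$ and $y=0$, so $A_B$ is square and invertible. The first paragraph now gives $q=x^*+s^*>0$. □

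*Proposition 4.1.* Write $\|X\|=\tan\theta$ with $0\le\theta<\pi/2$, so that $r=\sin\theta$. Choose unit singular vectors with $X\eta=\|X\|\xi$ and $X^\top\xi=\|X\|\eta$. Regard $\xi$ and $\eta$ as vectors of $\mathbb R^n$ supported on $B$ and $N$ respectively. By (7),

$$u=\eta\cos\theta-\xi\sin\theta\in L,\qquad w=\xi\cos\theta+\eta\sin\theta\in L^\perp.$$

These vectors form an orthonormal basis of the plane spanned by $\xi$ and $\eta$, so $P\xi=-ru$ and $Q\eta=rw$. In particular, the bound $\|Pa\|\le r\|a\|$, proved in Theorem 2.3 using only that $a$ is supported on $B$, is attained at $a=\xi$.

Suppose $z-z^*=\alpha\xi+\beta\eta$ has norm less than $\min_i|z_i^*|$. Then $z$ has the signs of $z^*$, so $a=\alpha\xi$ and $b=-\beta\eta$ in (9). Therefore

$$T(z)-z^*=r(-\alpha u+\beta w).$$

This vector lies in the same plane and has norm $r\|z-z^*\|$. By induction, any such $z\ne z^*$ may be taken as $z^0$. □
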